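# Oracle-Efficient RL under Bellman Completeness and Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with a general class of value functions and low Bellman rank. This setting is known to be statistically tractable, but its general algorithms optimize over version spaces that couple all steps of the horizon. We show that this global optimization can be avoided when the class is closed under the backups of its greedy policies, a condition that generalizes linear Bellman completeness. Our algorithm finds a near-optimal policy with polynomially many episodes and polynomially many calls to empirical risk minimization oracles. Under Q-type rank, the oracle fits one function at one step, and the number of episodes does not depend on the number of actions. Under V-type rank, it fits a product of two functions. Transitions may be stochastic, and no reachability, coverage or reset assumption is made. The main tool is a minimax lemma: approximate coverage at one step yields exact coverage of a near-optimal policy at the next step.

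## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation, and its statistical theory is well developed. Low Bellman rank (Jiang et al., 2017) and its extensions (Du et al., 2021; Jin et al., 2021) guarantee that polynomially many episodes suffice for very general value classes. The algorithms behind these guarantees search for the most optimistic sequence of value functions consistent with the data. This search is a nonconvex problem involving every step of the horizon. Dann et al. (2018) showed that it is NP-hard for the original algorithm even in tabular MDPs. The natural question is whether some other algorithm reduces exploration to ordinary supervised learning.

Progress has concentrated on linear Bellman completeness, the simplest instance of this gap. Wu et al. (2025) solved it for deterministic dynamics, Golowich and Moitra (2024) for a constant number of actions, and Fan (2026) for stochastic dynamics and any finite action set. All three work in a known feature space and pay for its dimension. Wu et al. point out that no computationally efficient method is known for the structural conditions that contain the linear setting, such as Bellman rank and Bellman eluder dimension.

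In this work, we give such a method for general value classes that are complete for their greedy policies.

- **Q-type rank.** RL reduces to minimizing a linear loss over the value class at a single step (Theorem 2).
- **V-type rank.** RL reduces to minimizing a linear loss over single functions and over products of two functions (Theorem 1).
- **Bellman eluder dimension.** The second reduction extends to convex classes whose eluder dimension grows polylogarithmically with the inverse scale (Theorem 3).

To our knowledge, these are the first oracle-efficient online guarantees for low Bellman rank that assume neither known linear features nor a particular form of the dynamics. As an application, we learn linear Bellman complete MDPs in polynomial time with a sample complexity governed by the Bellman rank instead of the feature dimension. We also learn low-rank MDPs with unknown features, without a model class or a min-max oracle.

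Two ideas drive the proof. The first addresses error amplification. Step-by-step exploration leaves a small region uncovered, and a direct analysis multiplies this error at every step. We show that a near-optimal policy can be chosen whose deviations from a fixed base policy are covered with no additive error. The second idea addresses the absence of features. We discover a short list of exploration rewards by testing whether an earlier action is correlated with the part of a later value function that the list does not yet explain.

## 2 Related Works

**Efficient RL under Linear Bellman Completeness.** Wu et al. (2025) obtain $\sqrt T$ regret under deterministic dynamics by randomizing in the null space of the data. Mhammedi et al. (2026) remove their optimization oracle over the feature space. Golowich and Moitra (2024) build bonuses from the function $\max_a u+\max_a v-\max_a(u+v)$. Fan (2026) uses the fact that this function has a bounded linear backup. He dominates it by linear rewards and obtains $\widetilde O(H^{13}B^{10}D^{17}/\varepsilon^2)$ episodes in feature dimension $D$. The same function and its bounded backup appear in our Lemma 2, where they certify a minimax value and are never computed.

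**Oracle-Efficient Exploration.** Reductions to supervised learning are known for block MDPs (Misra et al., 2020; Mhammedi et al., 2023b; Rohatgi and Foster, 2025) and for low-rank MDPs (Modi et al., 2024; Mhammedi et al., 2023a; Huang et al., 2026). These results rely on a factorization of the transition kernel. Rohatgi and Foster observe that the model-free low-rank algorithms use min-max oracles, and ask whether simpler ones suffice. Other methods need backups of arbitrary functions to be representable (Wang et al., 2020), a class of density ratios (Amortila et al., 2024), resets (Mhammedi et al., 2024), or offline data (Song et al., 2023).

**Techniques We Build On.** We use policy search by dynamic programming (PSDP; Bagnell et al., 2003) inside a spanner computation, as do Mhammedi et al. (2023a). Our correlation test is related to multi-step inverse kinematics (Mhammedi et al., 2023b). Comparing with a truncated policy is a known way to avoid reachability assumptions (Mhammedi et al., 2023b; Golowich et al., 2024a). Truncating states destroys completeness, and Lemma 2 is our replacement for it.

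## 3 Preliminaries

We consider an episodic MDP with horizon $H$, a countable state space at each step, and a finite action set $\mathcal A$. Initial states, transitions and rewards are random, and rewards lie in $[0,1/H]$. We discard states that no policy reaches.

A *rule* maps states to distributions over actions, and a *policy* is a sequence of $H$ rules. A *mixture* draws one of finitely many policies at the start of an episode. The expected return is $J(\pi)$, with maximum $J^\star$. For $z=(s,a)$ and a function $f$ at step $h$, we write

$$f(s,\sigma)=\mathbb E_{a\sim\sigma(s)}f(s,a),\qquad \operatorname{osc}f(s)=\max_af(s,a)-\min_af(s,a),\qquad \pi[f]=\mathbb E^\pi f(z_h).$$

We use the last notation for functions of the state as well.

At each step the learner has a class $\mathcal G_h=-\mathcal G_h$ of functions with values in $[-1,1]$, whose restriction to any finite set is compact. Let $\mathcal F_h$ be its convex hull and $\mathcal V_h$ its linear span, which may be infinite-dimensional. We assume that the Rademacher complexity of $\mathcal G_h$ on any $n$ points is at most $\sqrt{\kappa/n}$, with $\kappa\ge1$. A finite class has $\kappa=O(\log 2|\mathcal G_h|)$.

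For $f\in\mathcal V_h$, let $\sigma_f$ be the rule that is greedy for $f$, under a fixed, efficiently computable tie-breaking convention. A policy is *greedy* if all its rules have this form. The *base policy* $\pi^0$ uses $\sigma_0$, the rule of the zero function, at every step.

**Assumption 1 (Completeness).** There is $B\ge1$ such that every greedy policy $\pi$ satisfies $Q^\pi_j\in B\mathcal F_j$ for all $j$, and

$$\mathbb E^\pi[f(z_h)\mid z_j=\cdot\,]\in B\mathcal F_j\qquad\text{for all } j<h,\ f\in\mathcal G_h.$$

**Assumption 2 (Bellman rank).** For each $h$, the matrix $(\pi[f])$ with columns $f\in\mathcal G_h$ has rank at most $d$, in one of two senses.

- *Q-type:* the rows range over all policies.
- *V-type:* the rows range over policies that draw $a_h$ uniformly, and $\sigma_0$ is the uniform rule.

The learner knows $d$, $B$, $\kappa$ and the type. It accesses the classes through the following deterministic oracles, and can evaluate the functions they return.

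**Definition 1 (Oracles).** Given points $z_t$ and real weights $w_t$, the *linear oracle* returns $f\in\mathcal G_h$ maximizing $\sum_tw_tf(z_t)$. Given pairs $(z_t,z'_t)$ and weights $w_t$, the *$\alpha$-approximate pair oracle* returns $(g,f)\in\mathcal G_i\times\mathcal G_h$ for which $\sum_tw_tg(z_t)f(z'_t)$ is at least $1/\alpha$ times its maximum.

For sign-valued classes, these are weighted classification problems. We measure running time in real arithmetic operations, function evaluations and oracle calls.

### 3.1 Other Definitions in the Literature

Our assumptions follow from a familiar form of completeness (Antos et al., 2008; Xie et al., 2021).

**Example 1 (Closed value classes).** Let $\mathcal Q_h$ be finite classes of $[0,1]$-valued functions containing $0$, with $\mathcal Q_{H+1}=\{0\}$. Suppose that

$$\mathcal T^\sigma f:=\mathbb E[r_h+f(s_{h+1},\sigma)\mid z_h=\cdot\,]\in\mathcal Q_h$$

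for every $f\in\mathcal Q_{h+1}$ and every greedy rule $\sigma$. Rewards cancel in $\mathcal T^\sigma f-\mathcal T^\sigma f'$. Hence $\mathcal G_h=\mathcal Q_h-\mathcal Q_h$ satisfies Assumption 1 with $B=1$, and no convexity is needed. Moreover, $\pi[f_h-f'_h]$ is a difference of two average Bellman errors of the form $\pi[f_h-\mathcal T^\sigma f_{h+1}]$. So the rank in Assumption 2 is at most the rank of the matrix of average Bellman errors.

Our conditions are stronger than the weakest ones known to suffice statistically. Jin et al. (2021) need closure only under the optimality operator, and Jiang et al. (2017) need no completeness. Both restrict roll-ins to greedy policies, and their V-type errors use a greedy last action. We allow all roll-ins and use a uniform last action. Appendix E shows that linear Bellman complete MDPs with bounded coefficients and low-rank MDPs both satisfy our conditions.

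## 4 Algorithm

The algorithm builds mixtures $\nu_1,\dots,\nu_{H-1}$ without looking at rewards, and then runs policy search once. A *batch* means $n$ fresh episodes. We write $\widehat\pi[f]$ for the empirical mean of $f$ in a batch from $\pi$.

We use a *sampling rule* $\chi$ and a number $A\ge1$ such that

$$\max_a|f(s,a)-c|\le A\,\mathbb E_{a\sim\chi(s)}|f(s,a)-c|\qquad\text{for all } s,\ f\in\mathcal V_h,\ c\in\mathbb R.\tag{1}$$

By default, $\chi$ is uniform and $A=|\mathcal A|$. Section 6.1 gives a better choice for Q-type rank.

Let $\nu_0=\pi^0$. The mixture $\beta_i$ follows $\nu_{i-1}$ before step $i$, uses $\chi$ at step $i$, and follows $\pi^0$ afterwards. Let $\mu_j$ be the uniform mixture of $\beta_1,\dots,\beta_j$.

**Parameters.** For $\varepsilon,\delta\in(0,1)$, set

$$N=dL^3,\qquad R=2AN^2,\qquad \zeta=\frac{\varepsilon}{4BH},\qquad \lambda=\frac{\zeta}{12AN},$$

$$\eta=\frac1{\alpha B}\Big(\frac{\zeta}{66RHA^2N}\Big)^2,\qquad \tau=\frac{\eta}{3NA^2H^2},\qquad U=6H^2N^3.$$

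Here $L$ is the least positive integer with $(3/2)^L>1+N^2/\eta^2$. The right side is polynomial in $L$, so $L=O(\log(2dABH\alpha/\varepsilon))$. The batch size is $n=\lceil C_0B^4(\kappa+\log(2U/\delta))/\tau^2\rceil$ for a large absolute constant $C_0$.

**Subroutine PSDP(target, $\ell$).** The target is either the true reward or a single payment $\psi(z_h)$ with $\psi\in\mathcal F_h$ and $h\ge\ell$. Use $\sigma_0$ at all steps after $\ell$. For $j=\ell,\dots,1$:

1. Draw a batch that follows $\mu_j$ to $s_j$, uses $\chi$ at step $j$, and then follows the rules already chosen.
2. Regress the target collected from step $j$ onward on $z_j$. That is, find $\theta_j\in B\mathcal F_j$ whose mean squared loss is within $\tau/2$ of the minimum.
3. Choose the rule $\sigma_{\theta_j}$ for step $j$.

**Subroutine Span($k,b$).** The input is a procedure that, given $w\in\mathbb R^k$, returns an item with a vector $v\in[-1,1]^k$. Start with $\Lambda=b^2I$ and an empty list, and repeat:

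1. Factor $\Lambda^{-1}=WW^\top$, and call the procedure on each column of $W$ and of $-W$.
2. If some call has $\langle w,v\rangle\ge1$, append one such item and add its $vv^\top$ to $\Lambda$. Otherwise stop.

If $v_1,v_2,\dots$ are the vectors in the final list, the *coefficients* of $x\in\mathbb R^k$ are $(v_l^\top\Lambda^{-1}x)_l$. For $k=0$ the list is empty.

**Algorithm 1 (Exploration with discovered rewards).**

For $h=1,\dots,H-1$, set $\ell=h$ for Q-type rank and $\ell=h-1$ for V-type rank. Start with an empty list $\mathcal Y$ of mixtures, each of which will be stored with a batch. Repeat the following round until $\nu_h$ is defined.

1. **Choose rewards.** Let $Y(f)=(\widehat y[f])_{y\in\mathcal Y}$. Run Span($|\mathcal Y|,\eta$), answering $w$ by a maximizer $f\in\mathcal G_h$ of $\langle w,Y(f)\rangle$, with vector $Y(f)$. Call the output $\psi_1,\dots,\psi_m$. Let $c(f)$ be the coefficients of $Y(f)$, and define the linear *residual map*
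$$\rho f=f-\sum_l c_l(f)\psi_l.$$

2. **Choose policies.** Run Span($m,\lambda$), answering $w$ by $\pi=\mathrm{PSDP}(\sum_lw_l\psi_l/\|w\|_1,\ell)$, with vector $(\widehat\pi[\psi_l])_l$ from a new batch. Call the output $\pi^1,\dots,\pi^p$.

3. **Test earlier actions.** For each $i\le\ell$, use a batch from $\beta_i$ to form the empirical version $\widehat C_i$ of
$$C_i(g,f)=\mathbb E^{\beta_i}\big[(g(z_i)-g(s_i,\chi))\,f(z_h)\big].$$
Apply the pair oracle to $(g,f)\mapsto\widehat C_i(g,\rho f)$, obtaining $(g_i,f_i)$. Let $\beta'_i$ be $\beta_i$ with its rule at step $i$ replaced by
$$\chi(a\mid s)\Big(1+\tfrac12\big(g_i(s,a)-g_i(s,\chi)\big)\Big).$$

4. **Check the residual.** The *candidates* are $\pi^0,\dots,\pi^p$ and all $\beta_i,\beta'_i$ with $i\le\ell$. Draw a batch from each. If some candidate $y$ has $\max_{f\in\mathcal G_h}\widehat y[\rho f]>4N\eta$, append one such $y$ and its batch to $\mathcal Y$. Otherwise let $\nu_h$ be the uniform mixture of $\pi^0,\dots,\pi^p$.

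Finally, return PSDP(true reward, $H$).

The coefficients $c(f)$ are linear in the values of $f$ on stored samples. Steps 1 and 4 therefore need only the linear oracle, and Step 3 is a valid pair query of polynomial size. Lemma 1 implements the regressions with the linear oracle.

## 5 Analysis

We state the guarantees here. Appendix B outlines the argument and Appendix C contains the proofs.

### 5.1 Prelude: Learning with the Pair Oracle

**Theorem 1.** Suppose Assumptions 1 and 2 hold, with rank of either type. With probability at least $1-\delta$, Algorithm 1 returns a greedy policy $\pi$ with $J(\pi)\ge J^\star-\varepsilon$ after

$$\widetilde O\big(\mathrm{poly}(d,A,B,H,\alpha)\cdot\kappa/\varepsilon^4\big)$$

episodes. Its running time, including calls to the two oracles, is polynomial in $d,|\mathcal A|,B,H,\alpha,\kappa,1/\varepsilon$ and $\log(1/\delta)$.

Neither the number of states nor the dimension of $\mathcal V_h$ appears in the bound. The exponents, given in Appendix C.5, are large and have not been optimized.

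There is evidence that V-type rank calls for an oracle on pairs. Block MDPs satisfy our V-type assumptions. Under a cryptographic assumption, they cannot be learned efficiently with a single-step statistical regression oracle (Golowich et al., 2024b). That result concerns a weaker oracle than ours, so it is not a formal lower bound for Definition 1.

### 5.2 Learning with a Single-Step Oracle

**Theorem 2.** Suppose Assumptions 1 and 2 hold with Q-type rank. Then Algorithm 1 can be implemented with the linear oracle alone, with $A=2(d+1)$ and $\alpha=2d$. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy in polynomial time using

$$\widetilde O\big(\mathrm{poly}(d,B,H)\cdot\kappa/\varepsilon^4\big)$$

episodes, independently of $|\mathcal A|$.

### 5.3 Learning with Low Bellman Eluder Dimension

Let $\dim(\eta)$ be the largest $K$ for which, at some step $h$, there are mixtures $y_1,\dots,y_K$ and functions $e_1,\dots,e_K\in\mathcal F_h$ with

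$$y_t[e_t]\ge\eta,\qquad\sum_{s<t}y_s[e_t]^2\le\eta^2\qquad\text{for all }t\le K.\tag{2}$$

In the V-type version, the mixtures draw $a_h$ uniformly and $\sigma_0$ is uniform. This is a fixed-scale form of the distributional eluder dimension of Jin et al. (2021), applied to the convex class $\mathcal F_h$.

**Theorem 3.** Theorem 1 remains true if Assumption 2 is replaced by the bound $\dim(\eta)\le d\log^q(3/\eta)$ for all $\eta\in(0,1)$, where $q$ is a known constant.

## 6 Opening the Black-Box: Implementing the Oracles

### 6.1 Removing the Pair Oracle under Q-Type Rank

We use the following result of Awerbuch and Kleinberg (2008). Let $X$ be a compact set spanning $\mathbb R^r$. With polynomially many linear optimizations over $X$, one can find $r$ of its points such that every point of $X$ is a linear combination of them with coefficients in $[-2,2]$. We call these points a *spanner*.

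The result also applies to a symmetric $X\subset\mathbb R^k$ whose span is unknown. To find the span, optimize along a basis of the orthogonal complement of the points found so far. Add any point with a positive objective, and repeat until there is none.

**Proof of Theorem 2.** The subspace $\mathcal N_h=\{f\in\mathcal V_h:\pi[f]=0\text{ for all }\pi\}$ has codimension at most $d$. Take $f\in\mathcal N_h$ and a policy that reaches $s$. Changing its action at $s$ alone shows that $f(s,\cdot)$ is constant.

*Sampling rule.* It follows that the functions $a\mapsto f(s,a)-c$, for $f\in\mathcal V_h$ and $c\in\mathbb R$, form a space of dimension $r\le d+1$. At a visited state $s$, find a basis $b_1,\dots,b_r$ of this space with the linear oracle. Compute a spanner of $\{(b_1(a),\dots,b_r(a)):a\in\mathcal A\}$, and let $\chi(s)$ be uniform on the corresponding actions. Then (1) holds with $A=2(d+1)$.

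*Pair queries.* Let $(z_i^t)_{t\le n}$ be the points at step $i$ in the batch of Step 3. The objective $\widehat C_i(g,\rho f)$ depends on $g$ only through the vector $(g(z_i^t)-g(s_i^t,\chi))_{t\le n}$, and it does so linearly. This vector vanishes for $g\in\mathcal N_i$, so these vectors span at most $d$ dimensions.

Compute a spanner of these vectors with the linear oracle. For each of its members, maximize over $f$ with one more call, and return the best pair. By symmetry of $\mathcal G_h$, no pair has an objective larger than $2d$ times that of the returned pair. Theorem 1, whose proof uses $\chi$ only through (1) in the Q-type case, now applies with $\alpha=2d$. ∎

### 6.2 High-Dimensional and Unknown Features

Suppose $\mathcal G_h$ is the unit ball of linear functions of features with norm at most one. The linear oracle normalizes $\sum_tw_t\phi_h(z_t)$. The pair oracle finds the top singular vectors of $\sum_tw_t\phi_i(z_t)\phi_h(z'_t)^\top$. Both can be computed from Gram matrices, and $\kappa=1$. So Theorems 1–3 give polynomial-time algorithms for kernel classes. If $\mathcal G_h$ consists of $D$ bounded features and their negatives, both oracles are enumerations and $\kappa=2\log(2D)$.

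**Corollary 1 (High-dimensional linear Bellman completeness).** Consider a linear Bellman complete MDP with features in $\mathbb R^D$ and Q-type rank $d$. Suppose $\|\phi\|_2\le1$, and every linear function bounded by one has a coefficient vector of $\ell_2$-norm at most $B$. Then an $\varepsilon$-optimal policy can be learned in polynomial time from $\widetilde O(\mathrm{poly}(d,B,H)/\varepsilon^4)$ episodes, independently of $D$ and $|\mathcal A|$. With $\|\phi\|_\infty\le1$ and the $\ell_1$-norm on coefficients, the same holds with an extra factor $\log(2D)$.

The rank is always at most $D$, so this recovers Fan's polynomial-time result, with worse exponents. It can be far smaller. Suppose the features are an unknown rotation of $k$ controlled coordinates and $D-k$ coordinates that evolve independently of the actions. Then $d\le k+1$.

**Corollary 2 (Low-rank MDPs).** Suppose $P_h(s'\mid z)=\langle\phi_h^\star(z),\omega_h(s')\rangle$, where $\phi_h^\star$ lies in a finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$. Suppose $\|\sum_{s'}v(s')\omega_h(s')\|_2\le\sqrt d$ whenever $|v|\le1$, and mean rewards are linear in $\phi^\star_h$ with coefficient norm at most $\sqrt d$. Then $\widetilde O(\mathrm{poly}(d,|\mathcal A|,H)\log(2|\Phi|)/\varepsilon^4)$ episodes suffice. The algorithm runs in polynomial time given oracles for

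$$\max_{\phi\in\Phi}\Big\|\sum_tw_t\phi(z_t)\Big\|_2\qquad\text{and}\qquad\max_{\phi,\phi'\in\Phi}\Big\|\sum_tw_t\phi(z_t)\phi'(z'_t)^\top\Big\|_{\mathrm{op}}.$$

No class containing $\omega_h$ is needed. Both corollaries are proved in Appendix E.

## 7 Conclusion

Under completeness for greedy policies, exploration with low Bellman rank reduces to empirical risk minimization at one or two steps. The reduction needs neither linear features nor deterministic dynamics. Our guarantee is a PAC bound of order $\varepsilon^{-4}$, it assumes exact completeness, and our oracles must handle arbitrary weights. We have not obtained $\sqrt T$ regret or a reduction to well-specified regression alone.

## References

- P. Amortila, D. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. ICML.
- A. Antos, C. Szepesvári, R. Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning.
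- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider (2003). Policy search by dynamic programming. NeurIPS.
- C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire (2018). On oracle-efficient PAC RL with rich observations. NeurIPS.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. ICML.
- C. Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- N. Golowich, A. Moitra (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- N. Golowich, A. Moitra, D. Rohatgi (2024a). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
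- N. Golowich, A. Moitra, D. Rohatgi (2024b). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
- R. Huang, D. Li, Y. Liang, J. Yang (2026). Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242.
- M. Jaggi (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin (2023a). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- Z. Mhammedi, D. Foster, A. Rakhlin (2023b). Representation learning with multi-step inverse kinematics. ICML.
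- Z. Mhammedi, D. Foster, A. Rakhlin (2024). The power of resets in online reinforcement learning. NeurIPS.
- Z. Mhammedi, A. Rakhlin, N. Okolo (2026). End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal (2024). Model-free representation learning and exploration in low-rank MDPs. JMLR.
- D. Rohatgi, D. Foster (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- M. Sion (1958). On general minimax theorems. Pacific J. Math.
- Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun (2023). Hybrid RL: Using both offline and online data can make RL efficient. ICLR.
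- R. Wang, R. Salakhutdinov, L. Yang (2020). Reinforcement learning with general value function approximation. NeurIPS.
- R. Wu, A. Sekhari, A. Krishnamurthy, W. Sun (2025). Computationally efficient RL under linear Bellman completeness for deterministic dynamics. ICLR; arXiv:2406.11810.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.

## A Table of Notation

| Symbol | Description |
|---|---|
| $\mathcal G_h,\mathcal F_h,\mathcal V_h$ | Base class, its convex hull, its span |
| $\sigma_f,\pi^0,\chi$ | Greedy rule, base policy, sampling rule |
| $\nu_h$ | Mixture built at stage $h$ |
| $\beta_i$ | $\nu_{i-1}$, then $\chi$ at step $i$, then $\pi^0$ |
| $\mu_j$ | Uniform mixture of $\beta_1,\dots,\beta_j$ |
| $\psi_l,\rho$ | Discovered rewards and residual map |
| $R,\zeta$ | Ratio and additive slack of a cover |
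| $\eta,\lambda,\tau$ | Tolerances for rewards, policies and sampling |
| $N,U$ | Bounds on list lengths and on the number of batches |

## B Proof Overview

The proof alternates between two notions.

**Definition 2 (Tame policy).** A policy $\pi$ is *tame through $h$* if, for every $i\le h$ and $e\in\mathcal V_i$,

$$\mathbb E^\pi\big[e(s_i,\pi_i)-e(s_i,\sigma_0)\big]\le R\,\nu_{i-1}[\operatorname{osc}e].\tag{3}$$

Tame policies need not be greedy, and they appear only in the analysis.

**Definition 3 (Cover).** The mixture $\nu_h$ is a *cover* if $\pi[f]\le R\,\nu_h[f]+\zeta$ for every $\pi$ that is tame through $h$ and every nonnegative $f\in\mathcal F_h$.

A cover has additive slack, but (3) has none. Lemma 2 shows that the slack can be paid for once, in the value of the comparator: if all $\nu_h$ are covers, some tame policy is near-optimal.

Because (3) is exact, PSDP competes with every tame policy up to sampling error (Lemma 4). Hence $\zeta$ never enters the planning error of a later stage. Finally, each failed check extends a sequence of the form (2), so the rounds end (Lemma 5), and a passed check certifies the next cover (Lemma 6).

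## C Full Proof for Section 5

The parameter choices give

$$\eta\le\lambda\le\varepsilon/2,\qquad 3N\tau\le\eta,\qquad 4RA^2H^2\sqrt\tau+\tau\le\lambda/\sqrt N.\tag{4}$$

### C.1 High-Probability Event

**Lemma 1.** Each regression can be solved with $O(B^2/\tau)$ calls to the linear oracle. With probability at least $1-\delta$, each of the first $U$ batches satisfies whichever of the following applies to it.

- **(E1)** $|\widehat y[f]-y[f]|\le\tau$ for all $f\in\mathcal F_h$.
- **(E2)** $|\widehat C_i(g,f)-C_i(g,f)|\le\tau$ for all $g\in\mathcal F_i$ and $f\in\mathcal F_h$.
- **(E3)** $\mathbb E_{s\sim\mu_j,a\sim\chi}(\theta_j-Q_j)^2\le\tau$, where $Q_j$ is the conditional mean of the regression label.

*Proof.* The mean squared loss has curvature constant at most $8B^2$ on $B\mathcal F_j$. After $t$ Frank–Wolfe steps, its suboptimality is at most $16B^2/(t+2)$ (Jaggi, 2013). Each step makes one linear oracle call and adds one term to $\theta_j$.

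Conditionally on the past, a batch is i.i.d. Consider a class bounded by $M$ with Rademacher complexity at most $\mathfrak R$. By symmetrization and McDiarmid's inequality, its empirical means deviate by at most $2\mathfrak R+M\sqrt{2\log(2U/\delta)/n}$, except with probability $\delta/U$. This gives (E1).

By Jensen's inequality, the class of functions $g(s,\chi)$ obeys the same Rademacher bound as $\mathcal G_i$. Writing $4xy=(x+y)^2-(x-y)^2$ and applying the contraction inequality shows that the products in $C_i$ have complexity $O(\sqrt{\kappa/n})$. This gives (E2).

Regression labels lie in $[-1,1]$. By contraction, the loss class has complexity $O(B^2\sqrt{\kappa/n})$, and it is bounded by $4B^2$. So all empirical losses are within $\tau/4$ of their means. The rules after step $j$ are greedy, so $Q_j\in B\mathcal F_j$ by Assumption 1. The excess risk of $\theta_j$ over $Q_j$ is therefore at most $\tau$, which is (E3). A union bound completes the proof. ∎

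We work on this event from now on. Lemma 5 shows that the algorithm stops within $U$ batches.

### C.2 A Near-Optimal Tame Policy

**Lemma 2.** If $\nu_1,\dots,\nu_{H-1}$ are covers, some policy $\pi$ that is tame through $H$ has $J(\pi)\ge J^\star-2BH\zeta$.

*Proof.* By backward induction and Assumption 1, $Q_h^\star\in B\mathcal F_h$, and $\pi^\star=(\sigma_{Q^\star_h})_h$ is a greedy optimal policy. We choose $\pi_1,\pi_2,\dots$ in order, so that (3) holds and

$$\mathbb E^\pi\big[\max_aQ_h^\star(s_h,a)-Q_h^\star(s_h,\pi_h)\big]\le2B\zeta.\tag{5}$$

The left sides of (5) sum to $J^\star-J(\pi)$, so this suffices.

At step 1, take $\pi_1=\pi_1^\star$. Then (3) holds because $R\ge1$ and all policies share the initial distribution.

Now let $h\ge2$, and write $Q=Q_h^\star$. Let $P$ be the law of $s_h$ under the rules already chosen, and let $\bar P$ be its law under $\nu_{h-1}$. For a rule $\sigma$ and $u\in\mathcal V_h$, define

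$$\mathcal L(\sigma,u)=\mathbb E_P\big[(Q+u)(s,\sigma)-\max_aQ(s,a)-u(s,\sigma_0)\big]+R\,\mathbb E_{\bar P}\operatorname{osc}u(s).$$

We claim that $\max_\sigma\mathcal L(\sigma,u)\ge-2B\zeta$ for every $u$, however large.

For $t\in[0,1]$, put

$$D_t(s)=\max_aQ(s,a)-Q(s,\sigma_{u+tQ})\ge0.$$

Let $\pi^{(t)}$ be $\pi^\star$ with its rule at step $h$ replaced by $\sigma_{u+tQ}$. This policy is greedy, so

$$\mathbb E[D_t(s_h)\mid z_{h-1}=\cdot\,]=Q^\star_{h-1}-Q^{\pi^{(t)}}_{h-1}$$

is a nonnegative element of $2B\mathcal F_{h-1}$. Since $\nu_{h-1}$ is a cover,

$$\mathbb E_PD_t\le R\,\mathbb E_{\bar P}D_t+2B\zeta.\tag{6}$$

For fixed $s$, the function $t\mapsto\max_a(u+tQ)(s,a)$ is convex and piecewise linear. Its derivative is $Q(s,\sigma_{u+tQ})$ at all but finitely many $t$. Hence

$$\gamma(s):=\int_0^1D_t(s)\,dt=\max_aQ(s,a)+\max_au(s,a)-\max_a(Q+u)(s,a)\le\operatorname{osc}u(s).$$

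Using $u(s,\sigma_0)\le\max_au(s,a)$ and then integrating (6) over $t$, we get

$$\max_\sigma\mathcal L(\sigma,u)\ge-\mathbb E_P\gamma+R\,\mathbb E_{\bar P}\gamma\ge-2B\zeta.$$

This proves the claim.

The set of all rules is a product of simplices, so it is compact and convex. The function $\mathcal L$ is convex in $u$ and affine in $\sigma$. It is continuous in $\sigma$ by dominated convergence. For such a function, the minimax theorem (Sion, 1958, Theorem 4.2) gives $\max_\sigma\inf_u\mathcal L=\inf_u\max_\sigma\mathcal L$, with no compactness needed in $u$.

Thus one rule $\pi_h$ satisfies $\mathcal L(\pi_h,u)\ge-2B\zeta$ for all $u\in\mathcal V_h$. Taking $u=0$ gives (5). Taking $u=-te$, dividing by $t$ and letting $t\to\infty$ gives (3). ∎

### C.3 Planning against Tame Policies

Let $X$ be a bounded function of the trajectory at one step, and let $q_i(z)=\mathbb E^{\pi^0}[X\mid z_i=z]$. Suppose $\pi$ is tame through $\ell$, and replacing its rules after step $\ell$ by $\sigma_0$ leaves $\mathbb E^\pi X$ unchanged. Suppose also that $X$ is observed no earlier than step $\ell$, and $q_i\in\mathcal V_i$ for $i\le\ell$. Replacing the rules of $\pi^0$ by those of $\pi$, one step at a time from the start, gives

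$$\mathbb E^\pi X-\mathbb E^{\pi^0}X=\sum_{i\le\ell}\mathbb E^\pi\big[q_i(s_i,\pi_i)-q_i(s_i,\sigma_0)\big]\le R\sum_{i\le\ell}\nu_{i-1}[\operatorname{osc}q_i].\tag{7}$$

**Lemma 3 (Exact coverage).** Let $\pi$ be tame through $j-1$. Suppose $\Delta(s)=f(s,\sigma)-f(s,\sigma')$ is nonnegative, where $f\in\mathcal V_j$ and $\sigma,\sigma'$ are greedy rules. Then $\pi[\Delta]\le2RAH\,\mu_j[\Delta]$.

*Proof.* The case $j=1$ is immediate. Otherwise, apply (7) with $X=\Delta(s_j)$ and $\ell=j-1$. Each $q_i$ is a difference of two greedy backups of $f$, so $q_i\in\mathcal V_i$. It is also nonnegative, so (1) gives

$$\operatorname{osc}q_i(s)\le\max_aq_i(s,a)\le A\,q_i(s,\chi).$$

Therefore $\nu_{i-1}[\operatorname{osc}q_i]\le A\beta_i[\Delta]$, and likewise $\pi^0[\Delta]\le A\beta_1[\Delta]$. The claim follows from $\sum_{i\le j}\beta_i[\Delta]=j\,\mu_j[\Delta]$. ∎

**Lemma 4 (Policy search).** Let $\pi$ be tame through $\ell$ and follow $\pi^0$ afterwards. The expected target under $\pi$ exceeds that under the output of PSDP(target, $\ell$) by at most $4RA^2H^2\sqrt\tau$.

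*Proof.* The function $Q_j$ in (E3) is the action value of the output policy for the target. Set

$$\Delta_j(s)=Q_j(s,\sigma_{Q_j})-Q_j(s,\sigma_{\theta_j}).$$

By the performance difference identity, the gap is at most $\sum_{j\le\ell}\pi[\Delta_j]$. We have $0\le\Delta_j(s)\le2\max_a|\theta_j-Q_j|(s,a)$. So (1) and (E3) give $\mu_j[\Delta_j]\le2A\sqrt\tau$. Apply Lemma 3 and sum over $j$. ∎

### C.4 Constructing the Next Cover

Consider a round in which $|\mathcal Y|<dL$. Lemma 7(a) in Appendix D gives $m<dL^2$ and $p<N$.

The linear oracle is exact, and a linear function has the same maximum over $\mathcal F_h$ as over $\mathcal G_h$. So Lemma 7(b) applies to $Y(f)$ for every $f\in\mathcal F_h$. It gives

$$\|c(f)\|_2\le2\sqrt N,\qquad\|c(f)\|_1\le2N,\qquad\rho f\in3N\mathcal F_h,\qquad\|Y(\rho f)\|_2\le2\sqrt N\eta.\tag{8}$$

By (4), the errors in (E1) and (E2) are at most $\eta$ when $f$ is replaced by $\rho f$.

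**Lemma 5 (Termination).** Each stage has at most $dL$ rounds, and the algorithm draws at most $U$ batches.

*Proof.* Suppose the first $dL$ rounds all fail the check. In round $t$, let $y_t$ be the appended mixture and $f$ its violating function. Put $e_t=\rho f/(3N)\in\mathcal F_h$, using the residual map of that round. Then

$$y_t[e_t]\ge\frac{4N\eta-\eta}{3N}\ge\eta,\qquad\Big(\sum_{s<t}y_s[e_t]^2\Big)^{1/2}\le\frac{2\sqrt N\eta+\sqrt N\eta}{3N}\le\eta.$$

In the V-type case, every candidate draws $a_h$ uniformly, because $\ell=h-1$. We have thus built a sequence (2) of length $dL$, which contradicts Lemma 8.

Step 2 makes at most $N$ passes of at most $2N$ queries, and each query uses at most $H$ batches. Steps 3 and 4 use at most $N+3H$ batches. So a round uses at most $6HN^2$ batches. Including the final policy search, the total is at most $(H-1)N\cdot6HN^2+H\le U$. In particular, the argument above uses only batches covered by Lemma 1. ∎

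**Lemma 6 (Certification).** Every $\nu_h$ is a cover.

*Proof.* Consider the last round of stage $h$. The check passed, so symmetry, convexity and (E1) give

$$|y[\rho f]|\le5N\eta\qquad\text{for every candidate }y\text{ and every }f\in\mathcal F_h.\tag{9}$$

Fix a nonnegative $f\in\mathcal F_h$ and a policy $\pi'$ that is tame through $h$. Let $\pi$ agree with $\pi'$ through step $\ell$ and follow $\pi^0$ afterwards. In the Q-type case, $\pi'[f]=\pi[f]$. In the V-type case, $\pi$ has the same law of $s_h$ as $\pi'$ and then acts uniformly. In both cases,

$$\pi'[f]\le A\,\pi[f].\tag{10}$$

Write $e=\rho f$, $c=c(f)$ and $x=(\pi[\psi_l])_l$. Then $\pi[f]=\pi[e]+\langle c,x\rangle$. We bound the two terms separately.

*The residual.* By the definition of $\beta'_i$ and (9),

$$C_i(g_i,\rho f_i)=2\big(\beta'_i[\rho f_i]-\beta_i[\rho f_i]\big)\le20N\eta.$$

By (E2), the pair returned by the oracle has empirical objective at most $21N\eta$. The maximum empirical objective is therefore at most $21\alpha N\eta$. By bilinearity and (E2) again,

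$$C_i(g,e)\le22\alpha N\eta\qquad\text{for all }g\in\mathcal F_i.$$

Let $q_i=\mathbb E^{\pi^0}[e(z_h)\mid z_i=\cdot\,]$. Assumption 1 and (8) give $q_i\in3NB\mathcal F_i$. Conditioning on $z_i$ yields

$$\mathbb E^{\nu_{i-1}}\operatorname{Var}_{a\sim\chi}\big(q_i(s_i,a)\big)=C_i(q_i,e)\le66\alpha BN^2\eta.$$

By (1), $\operatorname{osc}q_i(s)$ is at most $2A$ times the standard deviation of $q_i(s,\cdot)$ under $\chi$. Jensen's inequality then gives $\nu_{i-1}[\operatorname{osc}q_i]\le17AN\sqrt{\alpha B\eta}$. Applying (7) to $X=e(z_h)$ and (9) to $\pi^0$, we obtain

$$\pi[e]\le5N\eta+17RHAN\sqrt{\alpha B\eta}\le22RHAN\sqrt{\alpha B\eta}=\frac\zeta{3A}.\tag{11}$$

*The discovered rewards.* Each query $w$ in Step 2 has $\|w\|_2\le1/\lambda$, and hence $\|w\|_1\le\sqrt N/\lambda$. By Lemma 4, (E1) and (4), the returned vector $v$ satisfies

$$\langle w,v\rangle\ge\langle w,x\rangle-\|w\|_1\big(4RA^2H^2\sqrt\tau+\tau\big)\ge\langle w,x\rangle-1.$$

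Let $v_1,\dots,v_p$ be the vectors stored with $\pi^1,\dots,\pi^p$. Lemma 7(b) gives $x=\sum_ka_kv_k+\xi$, where

$$\|a\|_2\le2\sqrt N,\qquad\|a\|_1\le2N,\qquad\|\xi\|_2\le2\sqrt N\lambda.$$

By (E1) and (8), $\langle c,v_k\rangle$ is within $\eta$ of $\pi^k[f]-\pi^k[e]$. By (9), it is therefore within $6N\eta$ of $\pi^k[f]$. Since $f\ge0$, we also have $\sum_k\pi^k[f]\le N\nu_h[f]$. Thus

$$\langle c,x\rangle\le\sum_k|a_k|\,\pi^k[f]+12N^2\eta+4N\lambda\le2N^2\nu_h[f]+\frac{2\zeta}{3A}.\tag{12}$$

Combining (10), (11) and (12) gives $\pi'[f]\le2AN^2\nu_h[f]+\zeta=R\,\nu_h[f]+\zeta$. ∎

### C.5 Main Steps of the Proof

**Proof of Theorem 1.** On the event of Lemma 1, the algorithm terminates by Lemma 5, and all $\nu_h$ are covers by Lemma 6. Lemma 2 gives a tame policy with value at least $J^\star-\varepsilon/2$. By Lemma 4 and (4), the final policy search loses at most a further $\varepsilon/2$.

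We have $N=\widetilde O(d)$ and $1/\tau=O(\alpha B^3H^6A^8N^7/\varepsilon^2)$. So the number of episodes is at most

$$Un=\widetilde O\big(\alpha^2B^{10}H^{14}A^{16}d^{17}\kappa/\varepsilon^4\big).$$

Each fitted function has $O(B^2/\tau)$ terms. Each $\nu_h$ is a list of at most $N$ explicit greedy policies, so executing it involves no recursion. All remaining operations are oracle calls of polynomial size and linear algebra in dimension at most $N$. ∎

**Proof of Theorem 3.** The rank bound was used only through Lemma 8, which states that $\dim(\eta)<dL$. Choose $L$ to satisfy $L>\log^q(3/\eta)$ in addition to its original condition. Since $1/\eta$ is polynomial in $L$ and the other parameters, a polylogarithmic $L$ satisfies both. Then $\dim(\eta)<dL$, and the rest of the proof is unchanged. ∎

## D Supporting Lemmas

Both lemmas are versions of the standard elliptical potential argument.

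**Lemma 7.** Consider Span($k,b$) with $k\ge1$, $kL\le N$ and $b\ge\eta$.

(a) It stops with fewer than $kL$ items.

(b) Let $x\in\mathbb R^k$, and suppose every call returns $v$ with $\langle w,v\rangle\ge\langle w,x\rangle-1$. Then the coefficients $c$ of $x$ satisfy $x=\sum_lc_lv_l+\xi$ with $\|c\|_2^2+\|\xi\|_2^2/b^2\le4k$.

*Proof.* (a) An appended vector has $v^\top\Lambda^{-1}v\ge\langle w,v\rangle^2\ge1$, so it at least doubles $\det\Lambda$. After $t$ additions, bounding the determinant by the trace gives $2^t\le(1+t/b^2)^k$. At $t=kL$, this would give $2^L\le1+N/\eta^2$, contrary to the choice of $L$.

(b) At termination, $|\langle w,x\rangle|\le2$ for each column $w$ of $W$. Hence $x^\top\Lambda^{-1}x\le4k$. Put $\xi=b^2\Lambda^{-1}x$. Since $\Lambda=b^2I+\sum_lv_lv_l^\top$, we have $x=\sum_lc_lv_l+\xi$ and $\|c\|_2^2+\|\xi\|_2^2/b^2=x^\top\Lambda^{-1}x$. ∎

For $k=0$, the list is empty and (b) holds trivially.

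**Lemma 8.** Under Assumption 2, $\dim(\eta)<dL$.

*Proof.* Suppose (2) holds with $K=dL$. The matrix $(y_s[e_t])_{s,t}$ has entries in $[-1,1]$ and rank $r\le d$. Choose $r$ columns spanning the largest volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So $y_s[e_t]=\langle a_s,b_t\rangle$ for some $a_s,b_t\in[-1,1]^r$.

Let $\Lambda_t=(\eta^2/d)I+\sum_{s<t}a_sa_s^\top$. Condition (2) gives $b_t^\top\Lambda_tb_t\le2\eta^2$ and $\langle a_t,b_t\rangle\ge\eta$. By Cauchy–Schwarz, $a_t^\top\Lambda_t^{-1}a_t\ge1/2$. Therefore

$$(3/2)^{dL}\le\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le(1+Kd/\eta^2)^d\le(1+N^2/\eta^2)^d,$$

contrary to the choice of $L$. ∎

## E Linear Bellman Completeness and Low-Rank MDPs Imply Our Assumptions

**Proof of Corollary 1.** Linear Bellman completeness says that mean rewards are linear in $\phi_h$, and that $\mathbb E[\max_a\langle\theta,\phi_{h+1}(s',a)\rangle\mid z]$ is linear in $\phi_h(z)$ for every $\theta$. Break ties in favor of the lexicographically largest feature vector. Backups under greedy rules are then linear (Fan, 2026, Lemma 2.2, following Golowich and Moitra, 2024). We recall the argument.

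Fix $\theta$ and $v$, let $\sigma$ be greedy for $\langle\theta,\phi\rangle$, and put $\theta_t=\theta+(t,t^2,\dots,t^D)$. At any fixed $s'$ and for small $t>0$, the feature $\phi(s',\sigma)$ maximizes the inner product with both $\theta_t$ and $\theta_t+t^{D+1}v$. Hence, as $t\downarrow0$,

$$t^{-(D+1)}\Big(\max_a\langle\theta_t+t^{D+1}v,\phi(s',a)\rangle-\max_a\langle\theta_t,\phi(s',a)\rangle\Big)\longrightarrow\langle v,\phi(s',\sigma)\rangle.$$

The left side is uniformly bounded and has a linear backup. A finite-dimensional function space is closed under pointwise limits. By dominated convergence, the right side therefore has a linear backup too.

By iteration, all functions in Assumption 1 are linear. They are bounded by one, so they have coefficient vectors of norm at most $B$. Take $\mathcal G_h$ to be the Euclidean unit ball of linear functions in the $\ell_2$ case, and the signed coordinates in the $\ell_1$ case. Theorem 2 and the oracles of Section 6.2 complete the proof. ∎

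**Proof of Corollary 2.** Take $\mathcal G_h=\{\langle w,\phi\rangle:\phi\in\Phi,\ \|w\|_2\le1\}$ and break ties uniformly. The backup of any function bounded by one lies in $\sqrt d\,\mathcal G_h$, and so does the mean reward. Hence Assumption 1 holds with $B=2\sqrt d$.

For $h\ge2$, the law of $s_h$ depends linearly on $\mathbb E^\pi\phi^\star_{h-1}\in\mathbb R^d$. The law of $s_1$ is fixed. So the V-type rank is at most $d$.

For independent random signs $\epsilon_t$ and fixed $\phi$, the norm $\|n^{-1}\sum_t\epsilon_t\phi(z_t)\|_2$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. Taking the maximum over $\Phi$ gives $\kappa=O(\log2|\Phi|)$. Maximizing over the coefficient vectors turns the oracles of Definition 1 into the two displayed problems, and Theorem 1 applies. ∎
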